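# The Price of a Permanent Purge in Sparse Learning Does Not Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse online learners save time and memory by discarding features. Ma and Zheng (2016) discard them permanently, after soft-thresholding with a gravity chosen to meet a target rejection rate. Such a gravity is a constant multiple of the noise level, far below the multiple $\sqrt{2\log p}$ used in lasso theory. We ask how much predictive power such a purge loses for good. In the Gaussian linear model, we show that after one randomization of the response, the surviving features span the signal up to an expected squared error bounded by the value of the *noiseless* lasso problem. This holds for every design, gravity and noise level. Keeping a small fraction $d$ of the features then costs at most $(1+o(1))\sigma\|w\|_1\sqrt{2\log(1/d)/n}$, which is minimax, including the constant. For $s$-sparse signals, a second rule attains the optimal order $\sigma^2s\log(1/d)/n$. Without the randomization, a factor $\sqrt{\log p}$ can return. For streaming data with known second moments, a number of labels independent of $p$ suffices to purge most features. With unknown second moments, order $\log p$ labels are necessary.

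## 1 Introduction

Large learning problems often have many more candidate features than a predictor needs. Sparse online methods, such as the truncated gradient algorithm of Langford et al. (2009), exploit this by shrinking weights to zero as the data arrive. A zero weight can recover later, so its feature must still be tracked. A feature that is removed permanently needs no further work, but a mistaken removal cannot be repaired.

Ma and Zheng (2016) build permanent removals, which they call *purges*, into the truncated gradient algorithm. They choose the amount of shrinkage, or *gravity*, so that a prescribed proportion of the updates is rejected. Their analysis of a purge relies on the false-selection bound of Meinshausen and Bühlmann (2010), which counts the irrelevant features that are kept. This leaves a question about the features that are lost. If a purge is made at a fixed rejection rate, possibly long before the signal can be estimated, how well can the survivors still predict? We call the loss the *price* of the purge.

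The literature on screening avoids this loss by retaining everything relevant. Sure screening does so under conditions on the design and on the smallest signal (Fan and Lv, 2008; Wang and Leng, 2016). Safe screening preserves the solution of a given penalized problem (El Ghaoui et al., 2012; Liang and Poon, 2021). When coordinates are observed independently, a constant fraction can be discarded at a signal-to-noise ratio that does not depend on the dimension, as in median elimination (Even-Dar et al., 2006) and distilled sensing (Haupt et al., 2011). Correlation obstructs these arguments, since a feature can be essential and yet uncorrelated with the response.

For correlated designs, the available bounds on the price come from prediction error, as in the analysis of least squares after model selection by Belloni and Chernozhukov (2013). With no condition on the design, the lasso gives order $\sigma\|w\|_1\sqrt{\log p/n}$, and exponential weights give order $\sigma^2s\log(ep/s)/n$ (Rigollet and Tsybakov, 2011). Sharper bounds hold for special designs (Dalalyan et al., 2017; Bellec et al., 2018), but the logarithm of the dimension cannot be removed from worst-case prediction error (Donoho and Johnstone, 1994). Lowering the gravity does not help, because the lasso then fits the noise (Bellec, 2018). Comparisons with the noiseless lasso likewise use a large gravity (van de Geer, 2018).

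In this paper, we bound the price directly and remove its dependence on $p$. First, we show that although a lasso with small gravity overfits, the span of its active set captures the signal once the signal strength is randomized. The resulting rule needs one lasso solve, attains the exact asymptotic minimax price over $\ell_1$ balls, and shows that orthogonal designs are asymptotically the hardest. Second, we obtain the optimal order for sparse signals, again for every design. Third, we show for streaming data that knowledge of the second moments of the features makes the required number of labels independent of $p$. To our knowledge, these are the first dimension-free guarantees for discarding features under arbitrary correlation. They concern a single purge under squared loss, with truncation represented by its exact fixed point.

Section 2 defines the price and Section 3 describes the purging rules. Section 4 gives their properties, Section 5 contains practical remarks, Section 6 treats streaming data, and Section 7 concludes. Most proofs are in the appendices.

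## 2 Truncation and Purging for Sparse Learning

Let $X\in\mathbb R^{n\times p}$ be a fixed design with nonzero columns $X_1,\dots,X_p$. Let $y\in\mathbb R^n$ be the response and $f$ its mean. For a gravity vector $g$ with positive entries, write $\|w\|_g=\sum_jg_j|w_j|$.

Truncated gradient methods alternate gradient steps with soft-thresholding. With full gradients of the squared loss and response $u$, their fixed points solve the lasso problem

$$\min_{w\in\mathbb R^p}\ \|u-Xw\|^2+2\|w\|_g. \tag{1}$$

Let $\hat w(u)$ be a solution with the fewest nonzero entries, with ties broken by a fixed ordering of supports. Its support $S(u)$ is the *active set*, and $r(u)=u-X\hat w(u)$ is the residual. The active columns are linearly independent. Otherwise we could move along a null vector of these columns, which by optimality leaves the penalty unchanged, until a weight vanishes.

For a set $\Omega$ of features, let $P_\Omega$ be the orthogonal projection onto the span of its columns, and let $Q_\Omega=I-P_\Omega$. We use two facts from Tibshirani and Taylor (2012, Section 3). They hold for every $X$, and unequal gravities reduce to equal ones by rescaling the columns.

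- **(F1)** The residual $r(u)$ is the Euclidean projection of $u$ onto $C=\{v:|X_j^\top v|\le g_j\text{ for all }j\}$. Also $|X_j^\top r(u)|=g_j$ for $j\in S(u)$.
- **(F2)** For Lebesgue-almost every $u$, the map $r$ is affine near $u$, with Jacobian $Q_{S(u)}$.

By (F1), the map $r$ is odd and 1-Lipschitz, and it satisfies

$$|\langle Xw,r(u)\rangle|\le\|w\|_g,\qquad \|r(u)-r(v)\|^2\le\langle u-v,\,r(u)-r(v)\rangle. \tag{2}$$

**Definition 1 (price).** The price of purging all features outside $\Omega$ is

$$\operatorname{price}(\Omega)=\frac1n\|Q_\Omega f\|^2=\min_{\operatorname{supp}(w)\subseteq\Omega}\frac1n\|f-Xw\|^2 .$$

A learner confined to $\Omega$ has at least this excess risk in every later round, however much data it receives. Losing a relevant feature is free if the survivors can replace it.

## 3 Randomized Purging for Sparse Learning

### 3.1 Gravity from a Rejection Rate

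Suppose the noise is Gaussian with variance $\sigma^2$. Its contribution to $X_j^\top y$ has standard deviation $\sigma\|X_j\|$. For a rejection rate $\beta\in(0,1)$, we set

$$g_j=\sigma z\|X_j\|,\qquad z=\Phi^{-1}\Big(\frac{1+\beta}2\Big),\qquad \alpha=1-\beta, \tag{3}$$

where $\Phi$ is the standard normal distribution function. Thus $g_j$ is the $\beta$-quantile of the absolute noise in the update of feature $j$. This is a population analogue of the adaptive gravity of Ma and Zheng (2016), and it does not involve $p$.

### 3.2 Dilution

Before truncating, we weaken the signal by a random factor and keep the noise level fixed.

**Algorithm 1: Purging by diluted truncation.**

1. Draw $t$ uniformly from $[0,1]$ and $\xi'\sim N(0,I_n)$, independently of each other and of $y$.
2. Form $\tilde y=ty+\sigma\sqrt{1-t^2}\,\xi'$.
3. Return $\hat\Omega=S(\tilde y)$ and purge all other features.

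Given $t$, the vector $\tilde y$ has law $N(tf,\sigma^2I_n)$. Adding noise before selection is familiar from selective inference (Tian and Taylor, 2018). What matters here is that the signal strength $t$ is random.

### 3.3 Purging by Exponential Weights

For sparse signals with large coefficients we use exponential weights on subsets, in the style of Leung and Barron (2006), Rigollet and Tsybakov (2011), and Arias-Castro and Lounici (2014). Our prior favors sets whose size is proportional to $p$, and we return a single draw.

**Algorithm 2: Purging by exponential weights.** Given $q>0$, return $\hat\Omega=S$ with probability proportional to

$$q^{|S|}\exp\Big(-\frac{\|Q_Sy\|^2}{4\sigma^2}\Big),\qquad S\subseteq\{1,\dots,p\}.$$

## 4 Properties of the Randomized Purging Algorithms

We make one assumption, which places no restriction on the correlations or frequencies of the features.

**Assumption 1.** $y=f+\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\sigma>0$ is known.

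**Lemma 1.** *Fix $f\in\mathbb R^n$ and a positive gravity vector. For almost every $u$ and all $a<b$,*

$$\int_a^b\|Q_{S(u+tf)}f\|^2\,dt=\langle f,\ r(u+bf)-r(u+af)\rangle .$$

*If $f=Xw$, the right side is at most $2\|w\|_g$.*

*Proof.* See Appendix A.

As the signal grows, its inner product with the residual increases at a rate equal to $n$ times the price. The optimality conditions cap this inner product. The price can therefore be large only on a short range of signal strengths. Bounding a second derivative on average through the range of the first is a familiar device in perturbation arguments from statistical physics (see, e.g., Montanari, 2008).

**Lemma 2.** *For every design, every positive gravity vector and every $j$,*

$$\Pr\big(j\in S(\sigma\xi)\big)\le2\Big(1-\Phi\Big(\frac{g_j}{\sigma\|X_j\|}\Big)\Big).$$

*Proof.* See Appendix B.

Under (3) the right side equals $\alpha$, so on pure noise every design rejects at least at the nominal rate. Breheny (2019) computes the orthogonal case, where equality holds, and argues from $p=2$ that it is the worst case. Lemma 2 confirms this when there is no signal. Gaussian concentration for Lipschitz functions of penalized fits was used earlier by Bellec and Tsybakov (2017).

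The two lemmas lead to our main result. Let

$$V=\min_w\big\{\|f-Xw\|^2+2\|w\|_g\big\}$$

be the value of (1) in the absence of noise.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties for every design and every $f$.*

*(a) For every positive gravity vector, $\mathbb E\operatorname{price}(\hat\Omega)\le V/n$. If $f=Xw$, then $\mathbb E\operatorname{price}(\hat\Omega)\le\|w\|_g/n$.*

*(b) With the gravity (3) and $\alpha p\ge1$,*

$$\mathbb E|\hat\Omega|\le\Big(\sqrt{\alpha p}+\sqrt{2V\log(e/\alpha)/\sigma^2}\Big)^2 .$$

*Proof.* See Appendix C.

For a given gravity, the bound in (a) involves neither the noise level nor the dimension. For example, take $\|X_j\|=\sqrt n$, $f=Xw$ and $\beta=0.95$. The expected price is at most $1.96\,\sigma\|w\|_1/\sqrt n$. The expected fraction of survivors is at most $0.05+o(1)$ whenever $p\gg\sqrt n\|w\|_1/\sigma$.

The next result replaces $\|w\|_1$ by the number of nonzero weights.

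**Theorem 2.** *Under Assumption 1, let $f=Xw$ with $\|w\|_0\le s$. For every design, Algorithm 2 satisfies*

$$\mathbb E\exp\Big(\frac{n\operatorname{price}(\hat\Omega)}{8\sigma^2}\Big)\le(1+1/q)^s,\qquad \mathbb E\,2^{|\hat\Omega|}\le(1+1/q)^s(1+\sqrt2\,q)^p .$$

*In particular, if $d\in(0,1)$, $q=d/5$ and $s\log(6/d)\le0.4\,dp$, then*

$$\mathbb E|\hat\Omega|\le dp,\qquad \mathbb E\operatorname{price}(\hat\Omega)\le\frac{8\sigma^2s\log(6/d)}n .$$

*Proof.* See Appendix D.

The usual oracle inequality for exponential weights charges the negative log prior mass of the true support. Here that is of order $s\log(1/q)+qp$, and Theorem 2 removes the term $qp$. Comparing a model with its union with the true support is a standard step, and the form $s\log(1/d)$ was suggested by the spread lemma of Alweiss et al. (2021). The additional ingredient is that, on pure noise, the response remains symmetric and strongly log-concave after conditioning on the selected model.

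To assess optimality, let $\mathcal W$ be a set of weight vectors and define

$$\operatorname{price}^*(\mathcal W,d)=\sup_X\ \inf_{\hat\Omega}\ \sup_{w\in\mathcal W}\ \mathbb E\operatorname{price}(\hat\Omega),\qquad f=Xw .$$

The outer supremum is over designs with $\|X_j\|=\sqrt n$. The infimum is over all randomized rules, which may depend on $X$ and $\sigma$, such that $\mathbb E|\hat\Omega|\le dp$ for every $w\in\mathcal W$.

**Theorem 3.** *Under Assumption 1, consider a sequence of problems with $n\ge p$ and $d\to0$.*

*(a) Let $k=B\sqrt n/\sigma$. If $k/\sqrt{\log(1/d)}\to\infty$ and $k\log^{3/2}(1/d)=o(dp)$, then*

$$\operatorname{price}^*(\{\|w\|_1\le B\},d)=(1+o(1))\,\sigma B\sqrt{\frac{2\log(1/d)}n}.$$

*(b) If $s\ge1$ and $s\log(6/d)\le0.4\,dp$, then*

$$2-o(1)\le\frac{\operatorname{price}^*(\{\|w\|_0\le s\},d)}{\sigma^2s\log(1/d)/n}\le8+o(1).$$

*Both lower bounds hold for orthogonal designs.*

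*Proof.* See Appendix E.

Estimation in an orthogonal design has the same rates with $\log(p/k)$ and $\log(p/s)$ in place of $\log(1/d)$. If $d$ tends to zero slowly, purging is therefore cheaper than estimation by an unbounded factor.

Dilution is essential to Theorem 1(a).

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $z\ge1$ there are designs with $\|X_j\|=\sqrt n$ and arbitrarily large $p$, and signals $f=Xw$ with $\|w\|_0=2$, such that under Assumption 1 with gravity (3),*

$$\mathbb E\operatorname{price}(S(y))\ge c\,\sigma\|w\|_1\sqrt{\frac{\log p}n}.$$

*Proof.* See Appendix F.

Computationally, Algorithm 1 requires one lasso solve. Algorithm 2 involves all $2^p$ subsets, and we claim no efficient implementation for it.

## 5 Practical Remarks

Dilution can be implemented by purging at a random time. Suppose evidence accumulates during a stage as $Y_\tau=\tau f+\sigma W_\tau$ for $0\le\tau\le1$, where $W$ is a standard Brownian motion. Then $Y_{t^2}/t$ has the same law as $\tilde y$. Given the whole path, a feature survives with probability equal to a weighted fraction of the stage during which it is active. This fraction corresponds to the selection probability of Ma and Zheng (2016). Our guarantee is for keeping the active set at one random time, and it does not cover thresholding that fraction.

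The gravity (3) also adapts to feature sparsity. A binary feature with $k_j$ nonzero entries receives gravity $\sigma z\sqrt{k_j}$, whereas informative truncation uses $g_0k_j$. Theorem 1(a) covers both choices. In an orthogonal design, the square root makes the survival probability of a noise feature independent of its frequency, while the linear choice favors rare noise features.

Finally, the price in Definition 1 is measured on the observed rows. It is informative when $X$ has rank greater than $dp$, since otherwise some $dp$ columns span all the others. If $f=Xw$ and $X^\top X/n\succeq\Sigma/2$, where $\Sigma$ is the population second-moment matrix, then the population price is at most twice as large. The next section treats the population price when $p$ is much larger than $n$.

## 6 Results for Streaming Data

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, and let $\Sigma=\mathbb E\,xx^\top$. Write

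$$R(w)=\mathbb E(y-w^\top x)^2,\qquad R(\Omega)=\min_{\operatorname{supp}(w)\subseteq\Omega}R(w).$$

We first assume that $\Sigma$, which is a property of the unlabeled data, is known.

**Corollary 1.** *Let $(x,y)$ be centered and jointly Gaussian, with $\Sigma_{jj}=1$, $\mathbb Ey^2=1$ and $\mathbb E[y\mid x]=w^\top x$. Let $n\ge3$, and let $z,\alpha$ be as in (3) with $\alpha p\ge1$. There is a rule that uses only $\Sigma$, $\sum_iy_ix_i$ and $\sum_iy_i^2$ and satisfies*

$$\mathbb ER(\hat\Omega)-R(w)\le\frac{2z\|w\|_1}{\sqrt{n-2}},\qquad \mathbb E|\hat\Omega|\le3\alpha p+8z\log(e/\alpha)\sqrt n\,\|w\|_1 .$$

*Proof.* Write $x_i=A\zeta_i$ with $A=\Sigma^{1/2}$ and $\zeta_i$ standard Gaussian. Put $\mu=Aw$, $\chi^2=\sum_iy_i^2$ and $U=\sum_iy_i\zeta_i/\chi$. Then $\|\mu\|\le1$, and given the labels, $U\sim N(\chi\mu,\,I-\mu\mu^\top)$.

With $t$ uniform on $[0,1]$ and $\xi'\sim N(0,I_p)$, let

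$$\tilde U=tU/\sqrt2+\sqrt{1-t^2/2}\;\xi'.$$

Return the active set of (1) with design $A$, response $\tilde U$ and $g_j=z$. This set depends on $U$ only through the observed vector $A^\top U=\sum_iy_ix_i/\chi$.

Given $t$ and the labels, $\tilde U$ is Gaussian with mean $tf$, where $f=\chi\mu/\sqrt2$. Its covariance has one eigenvalue in $[1/2,1]$ and all others equal to 1. Its density is therefore at most $\sqrt2$ times that of $N(tf,I)$. Hence both bounds of Theorem 1 hold conditionally on the labels, with $\sigma=1$ and an extra factor $\sqrt2$.

Since $R(\Omega)-R(w)=\|Q_\Omega\mu\|^2$, part (a) bounds the conditional excess risk by $2z\|w\|_1/\chi$. In part (b), use $(a+b)^2\le2a^2+2b^2$ and $V\le\sqrt2z\chi\|w\|_1$. The claims follow from $\mathbb E\chi^{-1}\le(n-2)^{-1/2}$ and $\mathbb E\chi\le\sqrt n$. ∎

At a slower rate, the phenomenon needs no Gaussian assumption. The next result covers sparse features with labels $\pm1$. Its proof combines the orthogonal greedy algorithm (Barron et al., 2008) with the counting argument of median elimination (Even-Dar et al., 2006).

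**Theorem 5.** *Suppose that $\Sigma$ is known, $\Sigma_{jj}\le1$ and $\mathbb E[y^2\mid x]\le1$. Let $B\ge1$, let $\varepsilon,d,\delta\in(0,1)$, and assume $dp\ge J:=\lceil16B^2/\varepsilon\rceil$. There is a polynomial-time rule that uses*

$$O\Big(\frac{B^4}{\varepsilon^3}\log\frac J{d\delta}\Big)$$

*labeled samples, keeps at most $dp$ features, and with probability at least $1-\delta$ achieves*

$$R(\hat\Omega)\le\min_{\|w\|_1\le B}R(w)+\varepsilon .$$

*Proof.* See Appendix G.

Some knowledge of $\Sigma$ is indispensable.

**Theorem 6.** *Let $p\ge2$. Consider a rule that sees only the $n$ labeled samples and satisfies $\mathbb E|\hat\Omega|\le dp$ when the coordinates of $(x,y)$ are independent standard Gaussians. There is a model as in Corollary 1, with $\|w\|_0=2$ and $\|w\|_1<2$, for which*

$$\mathbb ER(\hat\Omega)-R(w)\ge\frac16\Big(1-d-\frac12\sqrt{\frac{3^n}{p-1}}\Big).$$

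*Proof.* See Appendix H.

Thus a fixed number of labels suffices to discard 99% of the features at a small price when $\Sigma$ is known and $p$ is large. When $\Sigma$ is unknown, discarding even half of them at a small price requires order $\log p$ labels.

## 7 Conclusion

We have measured a permanent purge by the predictive power it removes. In the Gaussian linear model, this price is governed by the fraction of features kept, whatever their number and correlation. A gravity set by a rejection rate attains the minimax price over $\ell_1$ balls, provided the purge is made at a random signal strength.

Several questions remain open. We have not analyzed the stochastic gradient iterates themselves, or the hinge and logistic losses. Theorem 1 does not immediately extend to repeated purges, because it does not control the $\ell_1$ norm of the best predictor on the survivors. The exact constant in Theorem 3(b) and the optimal dependence on $\varepsilon$ in Theorem 5 are also undetermined.

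## Appendix A. Proof of Lemma 1

By Fubini's theorem, for almost every $u$, the point $u+tf$ lies outside the exceptional set in (F2) for almost every $t$. The function $t\mapsto\langle f,r(u+tf)\rangle$ is Lipschitz, and at each such $t$ its derivative is

$$f^\top Q_{S(u+tf)}f=\|Q_{S(u+tf)}f\|^2 .$$

Integrating gives the identity. The final claim follows from (2). ∎

## Appendix B. Proof of Lemma 2

We use the Gaussian isoperimetric inequality (Borell, 1975). If $F$ is $L$-Lipschitz and $m$ is a median of $F(\xi)$, then

$$\Pr(F(\xi)>m+a)\le1-\Phi(a/L),\qquad a\ge0. \tag{4}$$

Let $r_{-j}$ be the projection onto the set obtained from $C$ by deleting constraint $j$. If $|X_j^\top r_{-j}(u)|<g_j$, then $r_{-j}(u)\in C$. In that case $r_{-j}(u)=r(u)$, and $j\notin S(u)$ by (F1). Therefore $j\in S(\sigma\xi)$ implies $|F(\xi)|\ge g_j$, where

$$F(\xi)=X_j^\top r_{-j}(\sigma\xi).$$

The function $F$ is odd, so 0 is a median, and it is $\sigma\|X_j\|$-Lipschitz. Apply (4) to $F$ and $-F$, and let $a\uparrow g_j$. ∎

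## Appendix C. Proof of Theorem 1

The output has the law of $S(tf+\sigma\xi)$, with $t$ uniform and independent of $\xi$. We work with this representation and put

$$\Delta_t=r(tf+\sigma\xi)-r(\sigma\xi).$$

**Part (a).** By Lemma 1,

$$n\,\mathbb E\operatorname{price}(\hat\Omega)=\mathbb E\langle f,\Delta_1\rangle=:m .$$

Fix $w$. Since $r$ is odd, $\mathbb E\langle Xw,r(\sigma\xi)\rangle=0$. Hence (2) gives $\mathbb E\langle Xw,\Delta_1\rangle\le\|w\|_g$, which proves the claim for $f=Xw$.

In general, the second inequality in (2) gives

$$\langle f-Xw,\Delta_1\rangle\le\tfrac12\|f-Xw\|^2+\tfrac12\|\Delta_1\|^2\le\tfrac12\|f-Xw\|^2+\tfrac12\langle f,\Delta_1\rangle .$$

Thus $m\le\|w\|_g+\frac12\|f-Xw\|^2+\frac12m$. Rearranging and minimizing over $w$ gives $m\le V$.

**Part (b).** By Lemma 1, $\langle f,\Delta_t\rangle$ is almost surely nondecreasing in $t$. By (2),

$$\|\Delta_t\|^2\le t\langle f,\Delta_t\rangle\le t\langle f,\Delta_1\rangle .$$

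Averaging over $t$ and $\xi$ gives

$$\mathbb E\|\Delta_t\|^2\le V/2. \tag{5}$$

The active columns are independent, so (F2) gives $|S(u)|=n-\operatorname{div}r(u)$ almost everywhere. Gaussian integration by parts, applied to the Lipschitz map $r$, then yields

$$\mathbb E|\hat\Omega|-\mathbb E|S(\sigma\xi)|=-\sigma^{-1}\mathbb E\langle\xi,\Delta_t\rangle. \tag{6}$$

Lemma 2 gives $\mathbb E|S(\sigma\xi)|\le\alpha p$. Let $D=\mathbb E|\hat\Omega|-\alpha p$. We may assume $D>0$.

For a set $A$ of features, let $\Pi_A$ be the projection onto the span of $f$ and the columns in $A$. Put $\hat A=\hat\Omega\cup S(\sigma\xi)$. Then $\mathbb E|\hat A|\le D+2\alpha p$, and

$$\Delta_t=tf-X\hat w(tf+\sigma\xi)+X\hat w(\sigma\xi)$$

lies in the range of $\Pi_{\hat A}$.

For fixed $A$ we have $\mathbb Ee^{\|\Pi_A\xi\|^2/4}\le2^{(|A|+1)/2}$. Summing over all $A$ and using $\alpha p\ge1$,

$$\mathbb E\Big[\alpha^{|\hat A|}e^{\|\Pi_{\hat A}\xi\|^2/4}\Big]\le\sqrt2\,(1+\sqrt2\alpha)^p\le e^{2\alpha p}.$$

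Jensen's inequality gives

$$\mathbb E\|\Pi_{\hat A}\xi\|^2\le8\alpha p+4\,\mathbb E|\hat A|\log(1/\alpha)\le4(D+2\alpha p)\log(e/\alpha).$$

Combining this with (5), (6) and the Cauchy–Schwarz inequality, we obtain

$$D^2\le b\,(D+2\alpha p),\qquad b=2V\log(e/\alpha)/\sigma^2 .$$

Hence $D\le b+\sqrt{2b\alpha p}$, and so $\mathbb E|\hat\Omega|\le(\sqrt{\alpha p}+\sqrt b)^2$. ∎

## Appendix D. Proof of Theorem 2

By scaling, take $\sigma=1$. Let

$$Z(u)=\sum_Sq^{|S|}e^{-\|Q_Su\|^2/4},\qquad H=(1+1/q)^s .$$

Write $\pi_f(S)$ for the probability that $\hat\Omega=S$ when the signal is $f$, taken over both the noise and the algorithm.

**Step 1: the normalizer is nearly invariant along the signal.** Let $S^*=\operatorname{supp}(w)$. Enlarging a set can only decrease its residual, so

$$Z(u)\le\sum_Sq^{|S|}e^{-\|Q_{S\cup S^*}u\|^2/4}=(1+1/q)^{|S^*|}\sum_{T\supseteq S^*}q^{|T|}e^{-\|Q_Tu\|^2/4}.$$

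Since $Q_Tf=0$ for $T\supseteq S^*$, we may replace $u$ by $u+f$ in the last sum. Therefore

$$Z(u)\le H\,Z(u+f)\qquad\text{for all }u. \tag{7}$$

**Step 2: the noise given the selected set.** When $f=0$, the conditional law $\nu_S$ of $\xi$ given $\hat\Omega=S$ has density proportional to

$$e^{-\|u\|^2/2-\|Q_Su\|^2/4}\big/Z(u).$$

Write $Z(u)=e^{-\|u\|^2/4+G(u)}$, where

$$G(u)=\log\sum_Tq^{|T|}e^{\|P_Tu\|^2/4}$$

is smooth, even and convex. The density of $\nu_S$ is then proportional to $e^{-W}$, with

$$W(u)=\tfrac14\|P_Su\|^2+\tfrac12\|Q_Su\|^2+G(u),\qquad \nabla^2W\succeq\tfrac12P_S+Q_S .$$

The inequality of Brascamp and Lieb (1976) states that if $\nabla^2W\succeq M\succ0$, then $\operatorname{Var}\langle a,u\rangle\le a^\top M^{-1}a$ under the density proportional to $e^{-W}$. Adding a linear function to $W$ does not change its Hessian, so the same bound holds for every exponential tilt of $\nu_S$.

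If $a=Q_Sa$, the function $\Lambda(\tau)=\log\int e^{\tau\langle a,u\rangle}d\nu_S$ therefore satisfies $\Lambda''\le\|a\|^2$. Also $\Lambda(0)=0$, and $\Lambda'(0)=0$ by symmetry. Hence

$$\int e^{\langle a,u\rangle}\,d\nu_S(u)\le e^{\|a\|^2/2}\qquad\text{whenever }a=Q_Sa. \tag{8}$$

**Step 3: the price.** Apply (7), expand the square, and use (8) with $a=-Q_Sf/2$:

$$\begin{aligned}
\pi_f(S)&=q^{|S|}\,\mathbb E\frac{e^{-\|Q_S(f+\xi)\|^2/4}}{Z(f+\xi)}\\
&\le H\,\pi_0(S)\,e^{-\|Q_Sf\|^2/4}\int e^{-\langle Q_Sf,u\rangle/2}\,d\nu_S(u)\\
&\le H\,\pi_0(S)\,e^{-\|Q_Sf\|^2/8}.
\end{aligned} \tag{9}$$

Multiplying by $e^{\|Q_Sf\|^2/8}$ and summing over $S$ proves the first inequality.

**Step 4: the size.** Let $j\notin S$. Let $v$ be the unit vector along $Q_SX_j$, or $v=0$ if $Q_SX_j=0$. Then $\|Q_{S\cup\{j\}}u\|^2=\|Q_Su\|^2-\langle v,u\rangle^2$. For a standard normal $N$ we have $e^{x^2/4}=\mathbb Ee^{Nx/\sqrt2}$. Thus (8) gives

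$$\pi_0(S\cup\{j\})=q\,\pi_0(S)\int e^{\langle v,u\rangle^2/4}\,d\nu_S(u)\le q\,\pi_0(S)\,\mathbb Ee^{N^2/4}=\sqrt2\,q\,\pi_0(S).$$

Iterating this, and summing over the sets $S$ disjoint from a given $T$, shows that $\pi_0\{S:T\subseteq S\}\le(\sqrt2q)^{|T|}$. Summing over $T$ gives

$$\sum_S2^{|S|}\pi_0(S)\le(1+\sqrt2q)^p .$$

The second inequality follows because $\pi_f\le H\pi_0$ by (9).

For $q=d/5$ we have $\log H\le s\log(6/d)$. Jensen's inequality then gives the stated price bound, together with

$$\mathbb E|\hat\Omega|\le\frac{0.4+\sqrt2/5}{\log2}\,dp\le dp .\qquad∎$$

## Appendix E. Proof of Theorem 3

**Upper bounds.** For (a), run Algorithm 1 with $\alpha=d/2$. Then $z\sim\sqrt{2\log(1/d)}$ and $V\le2\sigma^2zk$, so $V\log(e/\alpha)/\sigma^2=o(dp)$. Also $dp\to\infty$. Theorem 1 gives $\mathbb E|\hat\Omega|\le(\frac12+o(1))dp$ and expected price at most $\sigma zB/\sqrt n$. For (b), apply Theorem 2.

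**Lower bounds.** Take $X^\top X=nI$. Fix $a>0$ and $1\le s\le p/2$. Let $w_T$ equal $a\sigma/\sqrt n$ on $T$ and zero elsewhere. Draw $T$ uniformly among sets of size $s-1$, and draw $j$ uniformly outside $T$. Compare two laws of $(T,j,y)$, in which $y$ is generated from $w_T$ and from $w_{T\cup\{j\}}$ respectively.

Under the first law, the size constraint gives

$$\Pr(j\in\hat\Omega)\le\frac{dp}{p-s+1}\le2d .$$

The likelihood ratio of the two laws is increasing in $X_j^\top y/(\sigma\sqrt n)$. This statistic is $N(0,1)$ under the first law and $N(a,1)$ under the second. By the Neyman–Pearson lemma, under the second law,

$$\Pr(j\notin\hat\Omega)\ge\Phi(\bar z-a),\qquad \bar z=\Phi^{-1}(1-2d).$$

Given the support $T\cup\{j\}$, the index $j$ is uniform in it and independent of $\hat\Omega$. Each missed index costs $a^2\sigma^2/n$. The average price is therefore at least

$$\frac{sa^2\sigma^2}n\,\Phi(\bar z-a).$$

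Choose $a=\bar z-\sqrt{\bar z}$. Then $a\sim\sqrt{2\log(1/d)}$ and $\Phi(\bar z-a)\to1$, which proves (b). For (a), take $s=\lfloor k/a\rfloor$. Eventually $1\le s\le p/2$, all the weight vectors above have $\ell_1$ norm at most $B$, and $sa\sim k$. The bound becomes $(1-o(1))\sigma Ba/\sqrt n$. ∎

## Appendix F. Proof of Theorem 4

By scaling, it suffices to take $\sigma=1$, unit columns and $g_j=z$, and to show that

$$\mathbb E\|Q_{S(y)}f\|^2\ge c\|w\|_1\sqrt{\log p}.$$

Let $\mathcal U$ be a symmetric $1/2$-net of the unit sphere in $\mathbb R^N$ with $p=|\mathcal U|\le2\cdot5^N$. Take $n=N+1$ and the columns $X_u=(1,u)/\sqrt2$ for $u\in\mathcal U$. The norm $h(v)=\max_{u\in\mathcal U}\langle u,v\rangle$ and its dual $h^*$ satisfy

$$\tfrac78\|v\|\le h(v)\le\|v\|\le h^*(v)\le\tfrac87\|v\| .$$

With $\lambda=\sqrt2z$, we have $C=\{(v_0,v'):|v_0|+h(v')\le\lambda\}$. A point $r=(r_0,r')\in C$ is the projection of $y=(y_0,y')$ if and only if

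$$\langle y-r,r\rangle=\lambda\max\{|y_0-r_0|,\ h^*(y'-r')\}.$$

Put $G=h^*(y')$. This criterion gives the projection in two cases.

- If $y_0\ge G+\lambda$, then $r=(\lambda,0)$.
- If $|y_0|\le G-2\lambda$, then $r=(0,r')$, where $r'$ is the projection of $y'$ onto $\{h\le\lambda\}$. Indeed, $h^*(r')\le(8/7)^2\lambda\le2\lambda$, so $h^*(y'-r')\ge|y_0|$, and $\langle y'-r',r'\rangle=\lambda h^*(y'-r')$.

Apply Lemma 1 in the direction $e_0=(1,0)$. For almost every $y'$ with $G\ge2\lambda$,

$$\int_{G-2\lambda}^{G+\lambda}\|Q_{S(y_0,y')}e_0\|^2\,dy_0=\lambda. \tag{10}$$

For $b>0$, take $f=be_0=b(X_u+X_{-u})/\sqrt2$, so that $\|w\|_1=\sqrt2b$. Then $y'$ is standard Gaussian and independent of $y_0$. Let $m$ be the median of $G$. For large $N$ we have $m\ge\sqrt N/2\ge4\lambda+6$. By (4), $\Pr(|G-m|\le2)\ge0.9$.

Draw $b$ uniformly from $[m-2\lambda-3,\ m+\lambda+3]$. Then $y_0=b+\xi_0$ has density at least $(2/3)/(3\lambda+6)$ on $[m-2\lambda-2,\ m+\lambda+2]$. This interval contains the range of integration in (10) whenever $|G-m|\le2$. Since $\lambda\ge\sqrt2$,

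$$\mathbb E\|Q_{S(y)}e_0\|^2\ge\frac\lambda{5(\lambda+2)}\ge\frac1{13}.$$

The same bound holds for some fixed $b$ in the interval, and this $b$ is at least $m/2\ge\sqrt N/4$. For it,

$$\mathbb E\|Q_{S(y)}f\|^2\ge\frac{b^2}{13}\ge\frac{\|w\|_1\sqrt N}{52\sqrt2}.$$

Finally, $\log p\le N\log10$, and $p\to\infty$ as $N\to\infty$. ∎

## Appendix G. Proof of Theorem 5

Set

$$\tau=\frac\varepsilon{8B},\qquad K=\Big\lceil\frac4{\tau^2}\Big\rceil,\qquad M=\Big\lceil8\log\frac{3J^2}{d\delta}\Big\rceil,\qquad m=\Big\lfloor\frac{dp}J\Big\rfloor\ge\frac{dp}{2J}.$$

Start with $\Omega=\emptyset$ and repeat the following steps $J$ times.

1. Use $\Sigma$ to compute the residual $\tilde x_j$ of each $x_j$ after $L^2$ projection onto the features in $\Omega$.
2. Estimate $c_j=\mathbb E[\tilde x_jy]$ by the median $\hat c_j$ of $M$ averages, each over $K$ fresh samples. The same samples serve all $j$.
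3. Add to $\Omega$ the $m$ features with the largest $|\hat c_j|$.

The rule keeps at most $dp$ features and uses $JKM$ samples, as claimed.

Condition on the start of a round, and call $j$ *accurate* if $|\hat c_j-c_j|\le\tau$. Since $\mathbb E[\tilde x_j^2y^2]\le1$, Chebyshev's and Hoeffding's inequalities show that each $j$ is inaccurate with probability at most $e^{-M/8}$.

Let $j^*$ maximize $|c_j|$. By Markov's inequality, except with probability $e^{-M/8}(1+p/m)\le\delta/J$, the index $j^*$ is accurate and fewer than $m$ indices are inaccurate. On this event, some added feature satisfies

$$|c_j|\ge|c_{j^*}|-2\tau .$$

Indeed, either $j^*$ is added, or an accurate index with an estimate at least as large in absolute value is added. Adding feature $j$ lowers $R(\Omega)$ by at least $c_j^2$, because $\mathbb E\tilde x_j^2\le1$.

Let $w$ minimize $R$ over $\|w\|_1\le B$, and put $D=R(\Omega)-R(w)\le1$. Let $\rho$ be the residual of $y$ after projection onto $\Omega$. Then $c_j=\mathbb E[x_j\rho]$, and

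$$R(\Omega)=\mathbb E[\rho y]=\mathbb E[\rho(y-w^\top x)]+\sum_jw_jc_j\le\tfrac12R(\Omega)+\tfrac12R(w)+B|c_{j^*}| .$$

Hence $|c_{j^*}|\ge D/(2B)$. While $D>\varepsilon$, a successful round therefore lowers $D$ by at least $D^2/(16B^2)$, and so raises $1/D$ by at least $1/(16B^2)$.

All $J$ rounds succeed with probability at least $1-\delta$. If $D$ still exceeded $\varepsilon$ after them, we would have $1/D\ge J/(16B^2)\ge1/\varepsilon$, a contradiction. ∎

## Appendix H. Proof of Theorem 6

Let $P_0$ be the law of the sample when all coordinates are independent standard Gaussians. By the size constraint, some feature $b$ has $P_0(b\in\hat\Omega)\le d$.

For $a\ne b$, define $P_a$ by setting

$$x_a=(y+x_b+\eta)/\sqrt3,$$

where $y$, $\eta$ and the features other than $x_a$ are independent standard Gaussians. Under $P_a$,

$$\mathbb E[y\mid x]=(\sqrt3x_a-x_b)/2,$$

and this predictor has risk $1/2$. Without feature $b$, only $x_a$ is informative, and the risk is at least $2/3$. Purging $b$ therefore costs at least $1/6$.

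Let $L_a=dP_a/dP_0$. Under $P_0$, given the labels and feature $b$, the variables $L_a$ are independent with mean 1. Hence $\mathbb E_0[L_aL_{a'}]=1$ for $a\ne a'$.

For one sample, $L_a$ is the density of a standard bivariate Gaussian with squared correlation $2/3$, relative to the product of its marginals. Its second moment is $(1-2/3)^{-1}=3$. For $n$ samples, $\mathbb E_0L_a^2=3^n$.

The uniform mixture of the $P_a$ thus has chi-square divergence at most $3^n/(p-1)$ from $P_0$. Its total variation distance from $P_0$ is at most half the square root of this quantity. For some $a$, it follows that

$$P_a(b\in\hat\Omega)\le d+\frac12\sqrt{\frac{3^n}{p-1}},$$

which proves the theorem. ∎
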